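\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem*{problem*}{Problem}
\numberwithin{equation}{section}

\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\real}{Re}
\newcommand{\R}{\mathbb R}
\newcommand{\Sp}{\mathbb S}
\newcommand{\Sa}{\mathbb S_a}
\newcommand{\Se}{\mathbb S_e}

\title{How far is the nearest positive-real system?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The nearest positive-real (PR) system problem of Gillis and Sharma asks for the smallest perturbation, in the Frobenius norm, of all five matrices of a system $E\dot x=Ax+Bu$, $y=Cx+Du$ that makes it PR. In this paper, we ask how large this perturbation can be. For $n$ states and $m$ ports, we show that the largest relative distance is exactly $\sqrt{m/(n+m)}$. Hence every system with many states and few ports is close to a PR system. This remains true when stability is required: if $D+D^T\succeq0$, the distance to the strict port-Hamiltonian systems is at most $\sqrt{(m+1)/n}\,\|(E,A)\|_F$, whatever $B$ and $C$ are. For $m\ge3$ and $n\ge m+6$, the best constant is exactly $\sqrt{m/n}$. The bounds come from limits of port-Hamiltonian systems whose pencil is singular. We describe all limits of port-Hamiltonian systems by a block triangular form, and we prove that recognizing them, that is, deciding whether the distance is zero, is complete for the existential theory of the reals.
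\end{abstract}

\section{Introduction}

We study linear time-invariant systems with $n$ states and $m$ ports,
\begin{equation}\label{eq:sys}
E\dot x(t)=Ax(t)+Bu(t),\qquad y(t)=Cx(t)+Du(t),
\end{equation}
where $E,A\in\R^{n,n}$, $B,C^T\in\R^{n,m}$ and $D\in\R^{m,m}$. We write $\Sigma=(E,A,B,C,D)$, and $\|\Sigma\|_F^2$ for the sum of the squares of all its entries. A model of a device that produces no energy should be positive real (PR). For models that are not, Gillis and Sharma~\cite{GS18} proposed to look for a PR system $\tilde\Sigma$ minimizing $\|\Sigma-\tilde\Sigma\|_F$, and they designed an algorithm that searches among port-Hamiltonian (PH) systems. Their formulation has two distinctive features: $E$ is perturbed along with the other matrices, and $\Sigma$ is arbitrary.

The goal of this paper is to determine how far an arbitrary system can be from positive realness in this formulation. If $E$ is kept fixed, the relative distance can be as close to one as we like. One might expect the same when $E$ is free, since there can be $n$ unstable eigenvalues to move and the violation of passivity can be arbitrarily large. It turns out that the answer depends only on the ratio between ports and states, and tends to zero with it.

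Work since~\cite{GS18} includes algorithms for standard systems~\cite{FGL,CGS,KLAP}, passivity radii~\cite{MV,BPV}, and the precise relation between PR and PH descriptor systems~\cite{CGH,CM}; see also the survey~\cite{NP26}. The results closest to ours concern systems without ports. The nearest stable pencil problem was studied in~\cite{GMS}. Noferini and Nyman~\cite{NN}, extending~\cite{NP21}, treated it through triangular forms, and showed that the closure of the stable pencils contains the singular ones. This inclusion also follows from Pokrzywa's description of orbit closures~\cite{Pok}, which Dronka~\cite{Dro} has recently applied to dissipative Hamiltonian pencils. Bounding the distance to a singular pencil by removing one equation is classical~\cite{BHM}. With ports, a singular pencil is no longer enough. To our knowledge, neither the limits of PH systems nor the largest distance to them had been determined.

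In this paper, we prove the following, where $d$ denotes the distance, $\Sp$ is the set of PR systems, and $\Se$ is the set of strict PH systems.
\begin{enumerate}[(i)]
\item For all $n$ and $m$,
\[
\max_{\Sigma\neq0}\ \frac{d(\Sigma,\Sp)}{\|\Sigma\|_F}=\sqrt{\frac{m}{n+m}} .
\]
For $m\ge4$ and $n\ge3m$, the value is unchanged if the nearby system must be admissible and extended strictly PR (Theorem~\ref{thm:PR}).
\item If $D+D^T\succeq0$, $m\ge3$ and $n\ge m+6$, then
\[
d(\Sigma,\Se)\le\sqrt{m/n}\;\|(E,A)\|_F ,
\]
and the constant is optimal. With $m+1$ in place of $m$, the bound holds for all $n>m$ (Theorem~\ref{thm:PH}).
\item For fixed $(E,A)$, the supremum of $d(\Sigma,\Sp)$ over $(B,C,D)$ is the distance from $sE-A$ to the pencils of normal rank at most $n-m$ (Theorem~\ref{thm:pencil}).
\item Deciding whether $d(\Sigma,\Se)=0$ is $\exists\R$-complete (Theorem~\ref{thm:zero}), although membership in $\Se$ is described by linear matrix inequalities (LMIs).
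\end{enumerate}

Section~\ref{sec:prelim} fixes the notation and states the problem. Section~\ref{sec:key} describes the limits of PH systems. We obtain the largest distances in Section~\ref{sec:largest}, and treat distance zero in Section~\ref{sec:zero}.

\section{Notation, preliminaries and problem definition}\label{sec:prelim}

Matrices are real unless stated otherwise. We write $\sym X=(X+X^T)/2$, and $X\succeq0$ (resp.\ $X\succ0$) for a Hermitian positive semidefinite (resp.\ definite) matrix. For a set $\mathcal D$ of systems, $\overline{\mathcal D}$ is its closure and $d(\Sigma,\mathcal D)=\inf_{\tilde\Sigma\in\mathcal D}\|\Sigma-\tilde\Sigma\|_F$.

\subsection{Positive-real and port-Hamiltonian systems}

The system~\eqref{eq:sys} is \emph{regular} if $\det(sE-A)\not\equiv0$. Its transfer function is then $G(s)=C(sE-A)^{-1}B+D$. A regular system is
\begin{itemize}
\item \emph{admissible} if $\det(sE-A)$ has degree $\rank E$ (index at most one) and no root in $\real s\ge0$;
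\item \emph{PR} if $G$ has no pole in $\real s>0$ and $G(s)+G(s)^*\succeq0$ there;
\item \emph{extended strictly PR (ESPR)} if $G$ has no pole in $\real s\ge0$ and $G(s)+G(s)^*\succ0$ on the imaginary axis, including at infinity.
\end{itemize}
We use three sets, $\Se\subseteq\Sa\subseteq\Sp$. Here $\Sp$ consists of the PR systems, $\Sa$ of the admissible ESPR systems, and $\Se$ of the systems in $\Sa$ with $\sym D\succ0$. The sets $\Sp$ and $\Se$ are those of~\cite{GS18}. All three are invariant under the \emph{equivalence}
\begin{equation}\label{eq:equiv}
\Sigma\mapsto(U^TEV,\,U^TAV,\,U^TB,\,CV,\,D),\qquad U,V\text{ invertible}.
\end{equation}

A system \emph{admits a PH-form} if $A=(J-R)Q$, $B=F-P$, $C=(F+P)^TQ$ and $D=S+N$, where $J$ and $N$ are skew-symmetric, $Q$ is invertible, $Q^TE\succeq0$ and $\left[\begin{smallmatrix}R&P\\P^T&S\end{smallmatrix}\right]\succeq0$. The form is \emph{strict} if the last matrix is definite.

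\begin{theorem}[\cite{ZLX}, {\cite[Section~3]{GS18}}]\label{thm:KYP}
A system admits a PH-form if and only if there is an invertible $Q$ with
\begin{equation}\label{eq:LMI}
Q^TE=E^TQ\succeq0,\qquad
\sym\begin{bmatrix}-Q^TA&-Q^TB\\C&D\end{bmatrix}\succeq0 .
\end{equation}
It admits a strict PH-form if and only if the second inequality can be made strict, and this holds if and only if it belongs to $\Se$.
\end{theorem}

Replacing $(A,D)$ by $(A-\epsilon Q^{-T},D+\epsilon I)$ makes that inequality strict. So every system with a PH-form lies in $\overline{\Se}$, and $d(\Sigma,\Se)$ is also the distance to the PH systems.

\subsection{Matrix pencils}

The \emph{corank} of an $n\times n$ pencil is $n-\max_s\rank(sE-A)$, and the pencil is \emph{singular} if its corank is positive. By the Kronecker form~\cite[Chapter~XII]{Gan}, a pencil of corank at least $k\ge1$ is equivalent to
\begin{equation}\label{eq:kron}
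\diag(\mathcal R,\mathcal L),\qquad \mathcal R\text{ of size }a\times(a+k),\quad \mathcal L\text{ of size }(b+k)\times b,
\end{equation}
for some $a,b\ge0$: collect $k$ right singular blocks in $\mathcal R$.

We call a square pencil \emph{Hurwitz} if $E$ is invertible and $\det(sE-A)$ has no root in $\real s\ge0$. We call it \emph{weakly stable} if it is singular or its determinant has no root in $\real s>0$. The next lemma is known: part~(a) is a staircase reduction~\cite{VD}, and for part~(b) see~\cite{NN}. We include the short proof.

\begin{lemma}\label{lem:pencil}
\begin{enumerate}[(a)]
\item Every $a\times(a+1)$ pencil is equivalent to $[\,T\ \ {*}\,]$, and every $(b+1)\times b$ pencil to $\left[\begin{smallmatrix}*\\T\end{smallmatrix}\right]$, where $T$ is square and upper triangular with constant diagonal.
\item A square pencil is weakly stable if and only if it is a limit of Hurwitz pencils.
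\end{enumerate}
\end{lemma}

\begin{proof}
(a) Take a null vector of $E$ as first basis vector. The first column is then constant, and row operations make it a multiple of $e_1$. Continue with the trailing $(a-1)\times a$ pencil. For the second form, transpose and reverse the order of the rows and columns.

(b) Limits of Hurwitz pencils are weakly stable by Hurwitz's theorem on zeros of analytic functions. If $sE-A$ is regular and weakly stable, then $(s+\epsilon)E-(1+\epsilon s)A$ is Hurwitz for $\epsilon>0$, because $(s+\epsilon)/(1+\epsilon s)$ has positive real part for $\real s\ge0$ and for $s=\infty$. If $sE-A$ is singular, then~\eqref{eq:kron} with $k=1$ and part~(a) make it upper triangular with constant diagonal. A small change of this diagonal gives a regular weakly stable pencil.
\end{proof}

\subsection{Largest distance problems}

Let $D_-\succeq0$ be the negative part of $\sym D$, so that $D+D_-$ is the matrix nearest to $D$ with positive semidefinite symmetric part. The squared distance to $\Se$ is always at least $\|D_-\|_F^2$, and we account for this term separately.

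\begin{problem*}
Given $n,m\ge1$, find
\[
\rho(\mathcal D)=\max_{\Sigma\ne0}\frac{d(\Sigma,\mathcal D)^2}{\|\Sigma\|_F^2}\qquad\text{for }\mathcal D=\Sp\text{ and }\mathcal D=\Sa .
\]
For $n>m$, find the least $\kappa=\kappa(n,m)$ such that
\begin{equation}\label{eq:kappa}
d(\Sigma,\Se)^2\le\|D_-\|_F^2+\kappa\,\|(E,A)\|_F^2\qquad\text{for all }\Sigma .
\end{equation}
\end{problem*}

Since $B$ and $C$ do not appear on the right of~\eqref{eq:kappa}, even the finiteness of $\kappa$ needs a proof.

\section{Key results for limits of positive-real systems}\label{sec:key}

In this section, we show that a sufficiently singular pencil puts a system at distance zero from positive realness (Theorem~\ref{thm:corank}). We then characterize $\overline{\Se}$ (Theorem~\ref{thm:closure}). Both results use the following variant of the Kalman decomposition.

\begin{definition}
A system is in \emph{triangular form} if
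\begin{equation}\label{eq:tri}
sE-A=\begin{bmatrix}L_1(s)&*&*\\0&sE_2-A_2&*\\0&0&L_3(s)\end{bmatrix},\quad
B=\begin{bmatrix}*\\B_2\\0\end{bmatrix},\quad
C=\begin{bmatrix}0&C_2&*\end{bmatrix},
\end{equation}
with square, possibly empty, diagonal blocks. Its \emph{core} is $(E_2,A_2,B_2,C_2,D)$.
\end{definition}

\begin{lemma}\label{lem:tri}
Let $\Sigma$ be in triangular form, and let $\mathcal D$ be $\Sa$ or $\Se$.
\begin{enumerate}[(a)]
\item If the core is in $\overline{\Sp}$, then $\Sigma\in\overline{\Sp}$.
\item If the core is in $\mathcal D$ and $L_1,L_3$ are Hurwitz, then $\Sigma\in\mathcal D$.
\item If the core is in $\overline{\mathcal D}$ and $L_1,L_3$ are weakly stable, then $\Sigma\in\overline{\mathcal D}$.
\end{enumerate}
\end{lemma}

\begin{proof}
When the three diagonal blocks are regular, $\Sigma$ and its core have the same transfer function. Regular pencils are dense, which gives~(a). In~(b), let $n_1,n_3$ be the sizes of $L_1,L_3$. Their leading coefficients are invertible, so
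\[
\rank E=n_1+\rank E_2+n_3=\deg\det(sE-A),
\]
and $\Sigma$ is admissible. Part~(c) follows from~(b) and Lemma~\ref{lem:pencil}(b).
\end{proof}

The cores we need have a zero pencil.

\begin{lemma}\label{lem:core}
Let $\Sigma=(0,0,B,C,D)$ have $k$ states.
\begin{enumerate}[(a)]
\item If $k\ge m$, then $\Sigma\in\overline{\Sa}$. If moreover $\sym D\succeq0$, then $\Sigma\in\overline{\Se}$.
\item If $B=0$ and $[\,C\ D\,]$ has at most $k$ nonzero rows, then $\Sigma\in\overline{\Sa}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) After an arbitrarily small perturbation, $B$ and $C$ have rank $m$, so $TB=C^T$ for some invertible $T$. The system $(0,-\epsilon T^{-1},B,C,D+\epsilon I)$ is admissible, with constant transfer function $D+\epsilon I+\epsilon^{-1}CC^T$. It is ESPR for small $\epsilon>0$, and both claims follow.

(b) Perturb $C$ within the nonzero rows of $[\,C\ D\,]$ so that these rows of $C$ become linearly independent. Then $D=CY$ for some $Y$. The system $(0,-\epsilon I,-\epsilon Y,C,D+\epsilon I)$ is admissible, with transfer function $\epsilon I$.
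\end{proof}

\begin{theorem}\label{thm:corank}
If $sE-A$ has corank at least $m$, then $\Sigma\in\overline{\Sp}$. If it has corank at least $m+1$, then $\Sigma\in\overline{\Sa}$, and $\Sigma\in\overline{\Se}$ provided that $\sym D\succeq0$.
\end{theorem}

\begin{proof}
Bring the pencil to the form~\eqref{eq:kron}, with $k=m$ or $k=m+1$ respectively. Operations on the first $a+k$ columns make the first $a+k-m$ columns of $C$ zero. Operations on the last $b+k$ rows make the last $b+k-m$ rows of $B$ zero. Partitioned with block sizes $(a,k,b)$, the system is now in triangular form, and its core has a zero $k\times k$ pencil. For $k=m$, apply Lemmas~\ref{lem:core}(a) and~\ref{lem:tri}(a).

For $k=m+1$, apply Lemma~\ref{lem:pencil}(a) to the first $a+1$ columns of $\mathcal R$ and to the last $b+1$ rows of $\mathcal L$. This preserves the zeros in $B$ and $C$. It gives $L_1$ and $L_3$ constant determinants, so they are weakly stable, and Lemmas~\ref{lem:core}(a) and~\ref{lem:tri}(c) apply.
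\end{proof}

\begin{remark}\label{rem:system}
The threshold $m+1$ cannot be lowered. Consider the system pencil
\begin{equation}\label{eq:P}
\mathcal P(s)=\begin{bmatrix}sE-A&-B\\C&D\end{bmatrix}.
\end{equation}
For a system in $\Sa$, the polynomial $\det\mathcal P(s)=\det(sE-A)\det G(s)$ has no root in $\real s>0$. By Hurwitz's theorem, $\mathcal P$ is weakly stable for every system in $\overline{\Sa}$. But $E=A=\diag(1,0_m)$, $B^T=C=[\,0\ I_m\,]$, $D=0$ gives corank $m$ and $\det\mathcal P(s)=s-1$.
\end{remark}

We now show that triangular forms account for every limit of PH systems.

\begin{theorem}\label{thm:closure}
For any system $\Sigma$, the following statements are equivalent.
\begin{enumerate}
\item $\Sigma\in\overline{\Se}$.
\item An equivalence~\eqref{eq:equiv} with orthogonal $U,V$ brings $\Sigma$ to a triangular form in which $L_1,L_3$ are weakly stable and the core admits a PH-form.
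\item There is an orthogonal $W$ such that $(E+\epsilon W,A-\epsilon W,B,C,D+\epsilon I)\in\Se$ for all $\epsilon>0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Clearly 3 implies 1, and 2 implies 1 by Lemma~\ref{lem:tri}(c). Assume that $\Sigma^{(k)}\in\Se$ converges to $\Sigma$. Let $Q_k=U_k\Lambda_kV_k^T$ be a singular value decomposition of an invertible solution of~\eqref{eq:LMI} for $\Sigma^{(k)}$. Along a subsequence, $U_k\to U$ and $V_k\to V$. After transforming $\Sigma^{(k)}$ by $(U_k,V_k)$ and $\Sigma$ by $(U,V)$, we may assume that $Q_k=\Lambda_k$.

Write $\diag(\Lambda_k,I_m)=\diag(\omega_1,\dots,\omega_{n+m})$ and let $p_{il}$ be the entries of the pencil~\eqref{eq:P} of $\Sigma^{(k)}$, omitting the index $k$. By~\eqref{eq:LMI}, the matrix $(\omega_ip_{il}(s))$ has positive semidefinite symmetric part for real $s\ge0$. Its $2\times2$ principal minors give
\begin{equation}\label{eq:minor}
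\Big(p_{il}(s)+\frac{\omega_l}{\omega_i}\,p_{li}(s)\Big)^2\le4\,\frac{\omega_l}{\omega_i}\,p_{ii}(s)\,p_{ll}(s).
\end{equation}
Along a further subsequence, every ratio $\omega_l/\omega_i$ converges in $[0,\infty]$. Put $i$ and $l$ in the same class if the limit is finite and positive, and order the classes by increasing weight. If $\omega_l/\omega_i\to0$, then~\eqref{eq:minor} shows that the $(i,l)$ entry of the pencil~\eqref{eq:P} of $\Sigma$ is zero. All $m$ port indices lie in one class. Hence, after a permutation of the states that we absorb in $U$ and $V$, the system $\Sigma$ is in triangular form. Its core is given by the class of the ports, and $L_1,L_3$ are block upper triangular, with one diagonal block for each other class.

Restrict~\eqref{eq:LMI} to one class, divide by one of its weights (a port weight for the class of the ports), and let $k\to\infty$. The core then satisfies~\eqref{eq:LMI} with a positive diagonal $Q$. Every other diagonal block $sE_c-A_c$ satisfies
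\begin{equation}\label{eq:block}
\Lambda E_c=E_c^T\Lambda\succeq0,\qquad \sym(-\Lambda A_c)\succeq0
\end{equation}
for a positive diagonal $\Lambda$. Now replace $(E,A,D)$ by $(E+\epsilon I,A-\epsilon I,D+\epsilon I)$. All these inequalities become strict, with the same $Q$ and $\Lambda$. So the core moves into $\Se$, and $L_1,L_3$ become Hurwitz. Lemma~\ref{lem:tri}(b) gives statement~3 with $W=UV^T$. Letting $\epsilon\to0$ and using Lemma~\ref{lem:pencil}(b) gives statement~2.
\end{proof}

\begin{remark}\label{rem:minimal}
The matrix $E+\epsilon W$ constructed above is invertible, and the systems of $\Se$ with invertible $E$ form an open set. Therefore $d(\Sigma,\Se)$ does not change if the nearby system must also be controllable and observable, with invertible $E$.
\end{remark}

\begin{remark}
In~\cite[Section~4]{GS18}, the closure is identified with the set of PH-forms in which $Q$ may be singular. That description misses some limits. For $n=m=1$, the system $(1,0,0,1,0)$ is the limit of $(1,-\epsilon,0,1,\epsilon)\in\Se$. Yet $S=0$ forces $P=0$, then $F=B=0$, and so $C=0$ for every $Q$.
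\end{remark}

\section{Solution of the largest distance problems}\label{sec:largest}

In this section, we reach the systems of Section~\ref{sec:key} by setting a few equations to zero, and we show that in the worst case nothing better is possible. Theorem~\ref{thm:corank} suggests that $m$ equations must be given up for passivity and one more for stability. We first explain how to save the last one.

\subsection{Choosing the equations}

We will choose the equations so that the remaining block $L_1$ is singular, hence weakly stable. This is in the spirit of Wang's use of dependent compensators in pole placement~\cite{Wang}. The following lemma shows that such a choice need not cost more than an average one.

\begin{lemma}\label{lem:rows}
Let $2\le k<n$, let $\hat E,\hat A\in\R^{n,n-k}$, and let $M\succeq0$ have eigenvalues $\lambda_1\le\dots\le\lambda_n$. Let $\alpha$ be the mean of the first $k$ eigenvalues and $\beta$ the mean of the others. Then there are a vector $x\ne0$ and an orthogonal projector $\Pi$ of rank $k$ such that
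\[
(I-\Pi)\hat Ex=(I-\Pi)\hat Ax=0\qquad\text{and}\qquad \tr(\Pi M)\le(k-2)\alpha+2\beta .
\]
If $\frac1k+\frac1{n-k}\le\frac12$, the right-hand side is at most $\frac kn\tr M$.
\end{lemma}

\begin{proof}
Fix an orthonormal eigenbasis of $M$, and let $\mathcal F_i$ be the span of its first $i$ vectors. Over the pairs $i,l\in\{k+1,\dots,n\}$ with $i+l=n+k+1$, the mean of $\lambda_i+\lambda_l$ is $2\beta$. Choose such a pair with $i\le l$ and $\lambda_i+\lambda_l\le2\beta$. The conditions
\[
\hat Ex\in\mathcal F_i,\qquad \hat Ax\in\mathcal F_l
\]
are $(n-i)+(n-l)=n-k-1$ homogeneous linear equations in $n-k$ unknowns, so they have a solution $x\neq0$.

Take a unit vector $w\in\mathcal F_i$, orthogonal to $\mathcal F_{k-2}$, with $\hat Ex\in\mathcal F_{k-2}+\R w$. Then take a unit vector $w'\in\mathcal F_l$, orthogonal to $\mathcal F_{k-2}+\R w$, with $\hat Ax\in\mathcal F_{k-2}+\R w+\R w'$. The projector $\Pi$ onto this last space satisfies
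\[
\tr(\Pi M)\le\lambda_1+\dots+\lambda_{k-2}+\lambda_i+\lambda_l\le(k-2)\alpha+2\beta .
\]
The last claim follows from $\beta\ge\alpha$ and the identity
\[
\frac kn\tr M-(k-2)\alpha-2\beta=\Big(\frac{k(n-k)}n-2\Big)(\beta-\alpha).\qedhere
\]
\end{proof}

\subsection{Distance to port-Hamiltonian systems}

\begin{theorem}\label{thm:PH}
Let $n>m\ge1$. The best constant in~\eqref{eq:kappa} is
\[
\kappa=\frac mn\qquad\text{whenever}\qquad\frac1m+\frac1{n-m}\le\frac12,
\]
in particular for $m\ge3$ and $n\ge m+6$. In all cases $\frac mn\le\kappa\le\frac{m+1}n$, and $\kappa\le\frac m{n-1}$ for $m\ge2$.
\end{theorem}

\begin{proof}
\emph{Upper bounds.} Replace $D$ by $D+D_-$, at a cost of $\|D_-\|_F^2$ in squared norm. For an orthogonal projector $\Pi$, replacing $(E,A)$ by $((I-\Pi)E,(I-\Pi)A)$ costs $\tr(\Pi M)$, where $M=EE^T+AA^T$ and $\tr M=\|(E,A)\|_F^2$. We leave $B$ and $C$ unchanged. Define $\lambda_i,\alpha,\beta$ as in Lemma~\ref{lem:rows}, with $k=m$.

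First let $\Pi$ project onto $\mathcal F_{m+1}$. The new system lies in $\overline{\Se}$ by Theorem~\ref{thm:corank}, and the cost is
\begin{equation}\label{eq:cost1}
\lambda_1+\dots+\lambda_{m+1}\le\min\Big(\frac{m+1}n\tr M,\ m\alpha+\beta\Big).
\end{equation}

Next let $m\ge2$. Choose an orthogonal $V=[\,V_1\ V_2\,]$, where $V_1$ has $n-m$ columns and $CV_1=0$. Apply Lemma~\ref{lem:rows} to $\hat E=EV_1$ and $\hat A=AV_1$. Choose an orthogonal $U=[\,U_1\ U_2\,]$ with $U_2U_2^T=\Pi$. In these bases the new system has
\[
\text{pencil }\begin{bmatrix}L_1(s)&*\\0&0_m\end{bmatrix}\quad\text{and output matrix }\begin{bmatrix}0&C_2\end{bmatrix},
\]
where $L_1(s)=U_1^T(s\hat E-\hat A)$. This is a triangular form with empty $L_3$. Since $L_1(s)x\equiv0$, the block $L_1$ is singular. By Lemmas~\ref{lem:core}(a) and~\ref{lem:tri}(c), the new system lies in $\overline{\Se}$. The cost is at most $(m-2)\alpha+2\beta$, and hence at most $\frac mn\tr M$ under the stated condition.

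Without that condition, we take the cheaper of the two constructions. With $\theta=m/(n-1)\in(0,1]$, its cost is at most
\begin{align*}
&\theta(m\alpha+\beta)+(1-\theta)\big((m-2)\alpha+2\beta\big)\\
&\qquad=\theta\tr M-\frac{(m-2)(n-m-1)}{n-1}(\beta-\alpha)\ \le\ \theta\tr M .
\end{align*}

\emph{Lower bound.} We claim that for all $E,A,B,C$ there are $E',A'$ with
\begin{equation}\label{eq:limit}
(E',A',B,C,0)\in\overline{\Se},\qquad\|(E-E',A-A')\|_F^2\le\kappa\|(E,A)\|_F^2 .
\end{equation}
Indeed, take $\tilde\Sigma\in\Se$ at squared distance at most $\kappa\|(E,A)\|_F^2+1/t$ from $(E,A,tB,tC,0)$. The system $(\tilde E,\tilde A,\tilde B/t,\tilde C/t,\tilde D/t^2)$ is also in $\Se$, and any limit point as $t\to\infty$ satisfies~\eqref{eq:limit}.

Apply this to $E=I$, $A=-I$, any $B$ of rank $m$, and $C=-B^T$. For a system $\tilde\Sigma\in\Se$, the pairs $(x,u)$ with $(\tilde E-\tilde A)x=\tilde Bu$ form an $m$-dimensional space, on which $u^T(\tilde Cx+\tilde Du)=u^T\tilde G(1)u\ge0$. By compactness of the Grassmannian, there is an $m$-dimensional space of pairs with
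\[
(E'-A')x=Bu,\qquad -u^TB^Tx\ge0 .
\]
As $B$ is injective, the vectors $x$ also fill an $m$-dimensional space, and $x^T(E'-A')x\le0$ on it. Therefore
\[
4m\le\|2I-(E'-A')\|_F^2\le2\,\|(E-E',A-A')\|_F^2\le4n\kappa .\qedhere
\]
\end{proof}

The upper bounds are constructive: a point of $\overline{\Se}$ that satisfies them is obtained from symmetric eigenvalue decompositions and null space computations. The lower bound already holds for asymptotically stable systems. So, under the condition of the theorem, instability does not increase the worst-case distance at all.

\begin{remark}\label{rem:siso}
For a single port the constant is larger than $m/n$: we have $\kappa(n,1)\ge1/(n-1)$ for $n\ge3$. Apply~\eqref{eq:limit} to $E=A=\diag(I_{n-1},0)$ and $B=C^T=e_n$. The determinant of~\eqref{eq:P} for the limit system is that of the leading $(n-1)\times(n-1)$ block of $sE'-A'$. This block is thus weakly stable, by Remark~\ref{rem:system}. By Lemma~\ref{lem:pencil}(b), it suffices to show that a Hurwitz pencil of size at least two has squared distance at least $2$ from $sI-I$.

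Make the Hurwitz pencil upper triangular by complex unitary transformations. They turn $sI-I$ into $sZ-Z$ with $Z$ unitary. Each diagonal pair $(e,a)$ satisfies $|e+a|^2\le|e|^2+|a|^2$, so $|z-e|^2+|z-a|^2\ge|z|^2+|z-e-a|^2\ge|z|^2$ for every $z$. The squared distance is therefore at least $\sum_i|z_{ii}|^2+2\sum_{i>l}|z_{il}|^2$. This is at least the squared norm of the first column of $Z$ plus that of its last row, which is $2$.
\end{remark}

\subsection{Distance to positive-real systems}

For $\Sp$ and $\Sa$, there is no constraint on $D$, and output equations can be given up as well.

\begin{theorem}\label{thm:PR}
For all $n,m\ge1$,
\[
\frac m{n+m}=\rho(\Sp)\le\rho(\Sa)\le\frac{m+1}{n+m}.
\]
If $m\ge4$ and $n\ge3m$, then also $\rho(\Sa)=\frac m{n+m}$.
\end{theorem}

\begin{proof}
\emph{Upper bounds.} Call the $n$ rows of $[\,E\ A\ B\,]$ state rows, and the $m$ rows of $[\,C\ D\,]$ output rows. Suppose that $k$ state rows and $m-k$ output rows are zero. Move these state rows to the bottom. Since $\rank C\le k$, column operations make the first $n-k$ columns of $C$ zero. We obtain a triangular form with empty $L_3$ and a core as in Lemma~\ref{lem:core}(b). By Lemma~\ref{lem:tri}, the system lies in $\overline{\Sp}$, and it lies in $\overline{\Sa}$ if $L_1$ is singular.

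Setting the $m$ shortest of the $n+m$ rows to zero thus gives $\rho(\Sp)\le m/(n+m)$. Among the $m+1$ shortest rows there is a state row. Set all of them to zero and keep that one among the rows of $L_1$. Then $L_1$ is singular, so $\rho(\Sa)\le(m+1)/(n+m)$.

Now let $m\ge4$, $n\ge3m$ and $k\in\{3,m\}$, so that $\frac1k+\frac1{n-k}\le\frac13+\frac18<\frac12$. Set the $m-k$ shortest output rows to zero, and let $V_1$ have $n-k$ orthonormal columns in the kernel of the new $C$. Apply Lemma~\ref{lem:rows} to $EV_1$, $AV_1$ and $M=EE^T+AA^T+BB^T$, and multiply $[\,E\ A\ B\,]$ on the left by $I-\Pi$. In bases chosen as in the proof of Theorem~\ref{thm:PH}, there are $k$ zero state rows and $L_1$ is singular. Hence
\[
d(\Sigma,\Sa)^2\le\frac kn\|(E,A,B)\|_F^2+\frac{m-k}m\|(C,D)\|_F^2 .
\]
The right-hand side is affine in $k$, so the inequality extends to all real $k\in[3,m]$. This interval contains $k=mn/(n+m)$, where the right-hand side equals $\frac m{n+m}\|\Sigma\|_F^2$.

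\emph{Lower bound.} Let $\Sigma=(I_n,0,0,0,-I_m)$, so that $\|\Sigma\|_F^2=n+m$. Let $\tilde\Sigma\in\Sp$ and $k=n-\rank\tilde E$. Then $\|I-\tilde E\|_F^2\ge k$. An equivalence, which changes neither $\tilde G$ nor $\tilde D$, gives $\tilde E=\diag(I_{n-k},0)$. For large real $s$, block inversion shows that $\tilde G(s)$ differs by a matrix of rank at most $k$ from
\[
\tilde D+\tilde C_1(sI-\tilde A_{11})^{-1}\tilde B_1=\tilde D+O(1/s).
\]
Since $\sym\tilde G(s)\succeq0$, the symmetric part of this matrix has at least $m-k$ nonnegative eigenvalues. Letting $s\to\infty$, the same holds for $\sym\tilde D$. Thus $\|\tilde D+I\|_F^2\ge m-k$, and $\|\Sigma-\tilde\Sigma\|_F^2\ge m$.
\end{proof}

\begin{remark}
The value of $\rho(\Sp)$ is the same for every choice of positive weights on the five matrices: use weighted row lengths in the upper bound, and rescale $E$ and $D$ in the lower bound. The effect disappears when $E$ is fixed. The system $(I,0,0,0,-tI)$ is at distance $t\sqrt m$ from the PR systems with $\tilde E=I$, and its relative distance tends to one as $t\to\infty$.
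\end{remark}

\subsection{Systems with a given pencil}

The worst case can also be found for each pencil separately. For $n\ge m$, let $\delta_m(E,A)$ be the Frobenius distance from $(E,A)$ to the pencils of corank at least $m$. For $m=1$, this is the distance to singularity of~\cite{BHM}.

\begin{theorem}\label{thm:pencil}
Every system with $n\ge m$ satisfies $d(\Sigma,\Sp)\le\delta_m(E,A)$ and
\[
\lim_{t\to\infty}d\big((E,A,B,C,D-tI),\Sp\big)=\delta_m(E,A).
\]
\end{theorem}

\begin{proof}
The inequality follows from Theorem~\ref{thm:corank}. For each $t\ge1$, take $\tilde\Sigma\in\Sp$ whose distance to $(E,A,B,C,D-tI)$ is within $1/t$ of the infimum. By the inequality, $\tilde E$, $\tilde A$, $\tilde B$, $\tilde C$ and $\tilde D+tI$ have norms bounded by a constant $c$. If $s>0$ is not an eigenvalue of $s\tilde E-\tilde A$, then
\[
\sym\big(\tilde C(s\tilde E-\tilde A)^{-1}\tilde B\big)=\sym\big(\tilde G(s)-\tilde D\big)\succeq(t-c)I_m .
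\]
For $t>c$, the matrix $(s\tilde E-\tilde A)^{-1}$ therefore has $m$ singular values of size at least $(t-c)/c^2$. So the $m$ smallest singular values of $s\tilde E-\tilde A$ are at most $c^2/(t-c)$, and by continuity this holds for all $s>0$. Every limit point of $(\tilde E,\tilde A)$ as $t\to\infty$ thus has corank at least $m$, and the lower limit of the distances is at least $\delta_m(E,A)$.
\end{proof}

\section{Deciding whether the distance is zero}\label{sec:zero}

Without ports, distance zero is decided by locating the roots of $\det(sE-A)$; see Lemma~\ref{lem:pencil}(b). In this section, we show that no comparable test should be expected for systems with ports.

Recall that $\exists\R$ is the class of problems that reduce in polynomial time to the solvability of polynomial equations and inequalities over the reals. It contains NP. The following problem is $\exists\R$-complete~\cite{Sch}: given symmetric rational matrices $X_0,\dots,X_\ell$ of size $q$, decide whether
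\begin{equation}\label{eq:quad}
p^TX_ip=0\quad(i=0,\dots,\ell)\qquad\text{for some nonzero }p\in\R^q .
\end{equation}
We also use Pick's classical necessary condition (see~\cite{YS}): if $G$ is PR and $s_1,\dots,s_r>0$, then the matrix with blocks $(G(s_i)^T+G(s_l))/(s_i+s_l)$ is positive semidefinite.

\begin{theorem}\label{thm:zero}
For systems with rational entries, deciding whether $d(\Sigma,\Se)=0$ is $\exists\R$-complete, and deciding whether $d(\Sigma,\Sp)=0$ is $\exists\R$-hard.
\end{theorem}

\begin{proof}
\emph{Membership.} By Theorem~\ref{thm:closure} and its proof, $\Sigma\in\overline{\Se}$ if and only if it is orthogonally equivalent to a triangular form with two properties: the core satisfies~\eqref{eq:LMI} with a positive diagonal $Q$, and $L_1,L_3$ are block upper triangular with diagonal blocks satisfying~\eqref{eq:block}. Encode the block partition by Boolean variables and semidefinite matrices as Gram matrices. This gives an existential formula of polynomial size.

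\emph{Construction.} Given an instance of~\eqref{eq:quad}, put $\nu=2\ell+1$, $X_{\nu-i}=X_i$ and $m=(\nu+1)q$. Split $v\in\R^m$ into blocks $v_0,\dots,v_\nu\in\R^q$. Define a symmetric matrix $H$ and an $(m-q)\times m$ pencil $K(s)$ by
\[
v^THw=\sum_{i=0}^\nu v_i^TX_iw_{\nu-i},\qquad (K(s)v)_i=sv_i-v_{i+1}\quad(0\le i<\nu).
\]
Let $\Sigma$ have the state $(x,z,f)\in\R^m\times\R^m\times\R^{m-1}$, the output $y=Hz$, and the state equations
\begin{equation}\label{eq:gadget}
x=u,\qquad z=sx,\qquad K(s)x=0,
\end{equation}
completed by $q-1$ equations $0=0$. Here $s$ stands for differentiation, and $f$ does not occur. There are $n=3m-1$ states and as many equations. It suffices to show that~\eqref{eq:quad} implies $\Sigma\in\overline{\Se}$, and that $\Sigma\in\overline{\Sp}$ implies~\eqref{eq:quad}.

\emph{Suppose that~\eqref{eq:quad} holds.} The set $\Se$ is invariant under applying the same orthogonal matrix to $u$ and $y$. After an orthogonal change of basis in $\R^q$, we may thus assume that $p=e_1$. Write $v=(v',v'')$, where $v'\in\R^{\nu+1}$ collects the first entries of the blocks. Then
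\[
H=\begin{bmatrix}0&H_{12}\\H_{21}&H_{22}\end{bmatrix},\qquad K=\diag(K',K''),
\]
where $K'$ has $\nu$ rows. Split $f=(f',f'')$ with $f'\in\R^\nu$, so that $f''$ has the size of $u''$. The following grouping puts $\Sigma$ in triangular form.
\begin{center}
\begin{tabular}{l|l|l}
block & variables & equations\\\hline
$L_1$ & $f'$ & $K'(s)x'=0$\\
core & $x',z',f''$ & $x'=u'$, \ $z'=sx'$, \ $x''=u''$\\
$L_3$ & $x'',z''$ & $z''=sx''$, \ $K''(s)x''=0$, \ the equations $0=0$
\end{tabular}
\end{center}
The block $L_1$ is zero, and $L_3$ is singular or empty. The core is
\[
x'=u',\quad z'=sx',\quad 0=u'',\qquad y'=0,\quad y''=H_{21}z' .
\]
For $\epsilon,\eta\in(0,1)$, perturb it to
\[
x'=u',\quad(1+\epsilon s)z'=sx',\quad\epsilon\eta f''=u'',\qquad
y'=\epsilon u',\quad y''=H_{21}z'+\epsilon f''+\epsilon u''.
\]
The determinant of this pencil is a nonzero multiple of $(1+\epsilon s)^{\nu+1}$, and its matrix $E$ has rank $\nu+1$, so the system is admissible. Its feedthrough is $\epsilon I$ and its transfer function is
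\[
\begin{bmatrix}\epsilon I&0\\ \frac{s}{1+\epsilon s}H_{21}&(\epsilon+\eta^{-1})I\end{bmatrix}.
\]
On the imaginary axis, the off-diagonal block has norm at most $\|H\|_F/\epsilon$. So for each $\epsilon$ the perturbed core is in $\Se$ once $\eta$ is small enough. By Lemma~\ref{lem:tri}(c), $\Sigma\in\overline{\Se}$.

\emph{Suppose that PR systems $\Sigma^{(k)}$ converge to $\Sigma$.} With $f=0$, the state equations of $\Sigma^{(k)}$ form an $n\times(n+1)$ pencil in the unknowns $(x,z,u)$. They have a nonzero real polynomial solution of degree at most $n$, since this amounts to $n(n+2)$ equations in $(n+1)^2$ coefficients. The corresponding polynomial output satisfies $y_k=G_ku_k$. By Pick's condition,
\begin{equation}\label{eq:pick}
\frac{y_k(s)^Tu_k(t)+u_k(s)^Ty_k(t)}{s+t}
\end{equation}
is a positive semidefinite kernel on $(0,\infty)$.

Normalize the coefficient vectors of these solutions and pass to a convergent subsequence. The limit is a nonzero polynomial solution of~\eqref{eq:gadget}. Hence $u=(p,sp,\dots,s^\nu p)$ for a polynomial vector $p(s)\not\equiv0$, and $y=sHu$. The limit of~\eqref{eq:pick} is the positive semidefinite kernel
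\[
u(s)^THu(t)=\sum_{i=0}^\nu s^it^{\nu-i}\,p(s)^TX_ip(t).
\]
Write $p(s)=s^h(p_0+O(s))$ with $p_0\ne0$. Replace $(s,t)$ by $(\tau s,\tau t)$, divide by $\tau^{2h+\nu}$, and let $\tau\downarrow0$. The kernel $\sum_i(p_0^TX_ip_0)\,s^it^{\nu-i}$ is then positive semidefinite. So is its coefficient matrix, as one sees by evaluating at $\nu+1$ distinct points and inverting the Vandermonde matrix. This coefficient matrix is antidiagonal, and its diagonal is zero because $\nu$ is odd. It must therefore vanish, which means that $p_0$ satisfies~\eqref{eq:quad}.
\end{proof}

\section{Conclusion and further research}

We have shown that the largest relative distance to positive realness is $\sqrt{m/(n+m)}$, and that the corresponding constant for PH systems is $\sqrt{m/n}$ when $m\ge3$ and $n\ge m+6$. For example, every system with $1000$ states, $10$ ports and $D+D^T\succeq0$ is at relative distance at most $10\%$ from the minimal strict PH systems (Theorem~\ref{thm:PH} and Remark~\ref{rem:minimal}). When $E$ may be perturbed, a relative error of this order is therefore no evidence that a model was almost passive. The systems we construct have nearly singular pencils, and their transfer functions need not resemble the original one.

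The exact values of $\kappa$ and $\rho(\Sa)$ remain open outside the ranges of Theorems~\ref{thm:PH} and~\ref{thm:PR}. For $n\ge3$, we have $\frac2n\le\kappa(n,2)\le\frac2{n-1}$, whereas for one port we know only that $\frac1{n-1}\le\kappa(n,1)\le\frac2n$. Other directions include (i)~the complexity of deciding distance zero for a fixed number of ports, and (ii)~variants of the nearest PR system problem that allow $E$ to vary while keeping the pencil away from singularity.

\end{document}
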